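# A Lower Bound for Low-Order Convex Representations of the Vectorial Mumford-Shah Functional

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when the Mumford-Shah functional of a $k$-channel image is convexified with calibrations that couple only $r$ channels at a time. The relaxation of Strekalovskiy, Chambolle and Cremers has $r=1$. We construct planar images whose minimizer has no edges, and for which this relaxation stays inexact until the edge weight is raised by a factor arbitrarily close to $k$, in every orthonormal color basis. For general $r$ the worst-case factor is at least $k/(2r^2)$.

On the unit square we prove a matching upper bound $O(1+k/r^2)$ in two settings: the piecewise constant model with arbitrary bounded images, and the piecewise smooth model with bounded images whose minimizer has no edges. In both, coupling on the order of $\sqrt k$ channels is necessary and sufficient for a bounded loss.

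## 1. Introduction

### 1.1. The Channel Coupling Problem

Convex lifting replaces a non-convex imaging problem by a convex one over the space of labels. For vector-valued images this space grows exponentially with the number of channels, so practical methods lift the channels separately. We study the price of this for the functional

$$MS^{\alpha,\lambda}(u)=\int_\Omega|u-f|^2\,dx+\alpha\int_\Omega|\nabla u|^2\,dx+\lambda\,\mathcal H^1(J_u).\tag{1}$$

Here $\Omega=(0,1)^2$, the image $f:\Omega\to\mathbb R^k$ is bounded, and $u\in SBV(\Omega;\mathbb R^k)$ has jump set $J_u$. We allow $0<\alpha\le\infty$, where $\alpha=\infty$ denotes the piecewise constant model.

Let $M(\lambda)$ be the infimum of (1), and let $R(\lambda)$ be that of a relaxation. The *loss factor* of the relaxation is the infimum of all $\gamma\ge1$ such that

$$M(\lambda/\gamma)\le R(\lambda)\le M(\lambda)\qquad\text{for all } f,\lambda.\tag{2}$$

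It measures by how much the relaxation can undercharge edges. For comparison, solving $k$ independent scalar problems with weight $\lambda/k$ gives (2) with $\gamma=k$, because $J_u$ is the union of the $k$ scalar jump sets.

### 1.2. Related Work

The scalar lifting is due to Alberti, Bouchitté and Dal Maso [2] and was made numerical in [19]. It is exact in one dimension [8, 6]. Carioni and Patrini [7] recently showed that it has a gap in the plane for crack-tip boundary data.

For vectorial images, Mora [16] uses calibrations on the full color space. Strekalovskiy, Chambolle and Cremers [20] use one graph function per channel, coupled through a shared edge budget, and show that their functional agrees with (1) on graphs. Related constructions appear in [10, 21]. Agreement on graphs does not by itself control the relaxed minimum. For partitions with the full label space, rounding loses at most a factor 2 [13, 14]. Guarantees that inflate only one term of the energy, as (2) does, are familiar from facility location [11]. We know of no earlier bounds on the loss in terms of the number of channels lifted jointly.

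The quantity $k/r^2$ also governs approximate inclusion-exclusion, where Linial and Nisan [15] estimate a union of $k$ events from its $r$-wise intersections. Their theorem involves no minimization over images, but we use the same polynomial method [15, 17]. Our finite extremal problem is a signed variant of Beigel's ODD-MAX-BIT [5]. Our image assigns different color directions to different scales, as in Assouad's embedding [4]. The upper bound for partitions uses planar decompositions [12], Haar estimates in the spirit of [9], and Maurey's sampling idea [18].

### 1.3. Contributions

We consider the calibration relaxations of order $r=1,\dots,k$. Order one dominates the relaxation of [20], and order $k$ uses the calibrations of [16]. We prove the following.

- For every $\alpha$, the loss factor is at least $k$ at order one and at least $k/(2r^2)$ at order $r$. A single image serves for all orders and all orthonormal color bases (Theorem 1). Hence no redesign of the order-one calibration constraints improves on the factor $k$ of independent channels.
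- For $\alpha=\infty$, the loss factor is $\Theta(1+k/r^2)$ (Theorem 2). Order $\sqrt k$ is therefore as good as the full color space, up to an absolute constant.
- For $\alpha<\infty$, the same upper bound holds whenever (1) has a minimizer without edges (Theorem 3). This class includes our examples.

## 2. Preliminaries

We refer to [3] for $SBV$, the chain rule and slicing. By truncation, $M(\lambda)$ may be computed over bounded functions. The letter $C$ denotes absolute constants, $\|\cdot\|$ is the $L^2$ norm, and $1/\infty=0$. We write

$$\kappa:=1+k/r^2 .$$

A function of $t\in\mathbb R^k$ has *order $r$* if it is a sum of functions that each depend on at most $r$ coordinates. Equivalently, all its mixed differences in $r+1$ distinct coordinates vanish. The order is preserved by translations, convolutions and pointwise limits, and orders add under multiplication. For vector-valued maps the definition applies to each component.

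We use two published results.

**Markov's inequality.** A real polynomial $Q$ of degree at most $m$ satisfies $|Q'|\le m^2\operatorname{osc}_I(Q)/|I|$ on a compact interval $I$. Here $\operatorname{osc}=\max-\min$.

**Planar decomposition** ([12], see also [1, Theorem 3]). Consider a finite planar graph with nonnegative edge lengths of sum $L$, and let $\Delta>0$. Its vertices can be partitioned into cells of diameter at most $\Delta$, in the path metric of the whole graph, so that at most $CL/\Delta$ edges join different cells.

## 3. The Lower Bound

### 3.1. Representations of Order $r$

A *relaxed image* is a measurable family $\mu=(\mu_x)_{x\in\Omega}$ of probability measures supported in a common bounded subset of $\mathbb R^k$. We write $\langle\Phi,\mu\rangle=\int_\Omega\int\Phi(x,t)\,d\mu_x(t)\,dx$.

Let $\mathcal K_r^\lambda$ be the set of smooth fields $p:\Omega\times\mathbb R^k\to\mathbb R^2$ that vanish for $x$ outside a compact subset of $\Omega$ and satisfy

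$$p(x,\cdot)\text{ has order }r,\qquad |p(x,t)-p(x,t')|\le\lambda\qquad\forall x,t,t'.$$

Define

$$\mathcal F_r^\lambda(\mu):=\sup_{p\in\mathcal K_r^\lambda}\Big\langle|t-f|^2+\operatorname{div}_xp-\tfrac1{4\alpha}|\nabla_tp|^2,\ \mu\Big\rangle,\qquad R_r(\lambda):=\inf_\mu\mathcal F_r^\lambda(\mu).\tag{3}$$

This convex functional depends only on the $r$-channel marginals of $\mu$ if $\alpha=\infty$, and on the $(2r-1)$-channel marginals in general.

For bounded $u\in SBV$, the chain rule gives

$$\int_\Omega\operatorname{div}_xp(x,u)\,dx=-\int_\Omega\nabla_tp:\nabla u\,dx-\int_{J_u}\big(p(x,u^+)-p(x,u^-)\big)\cdot\nu_u\,d\mathcal H^1 .$$

Young's inequality then yields $\mathcal F_r^\lambda(\delta_u)\le MS^{\alpha,\lambda}(u)$. Thus $R_1\le\dots\le R_k\le M$. We denote the loss factor of $R_r$ by $\gamma^\alpha_{k,r}$.

A lower bound on $\gamma_{k,r}^\alpha$ also applies to every relaxation obtained by imposing more constraints on $p$, by decreasing the integrand, or by admitting marginals that have no joint law.

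In particular it applies to [20]. That functional is the supremum of $\sum_i\int\sigma_i\cdot Dv_i$ over test fields with

$$\sigma_i^t\ge\tfrac1{4\alpha}|\sigma_i^x|^2-(t_i-f_i)^2,\qquad\sum_i\Big|\int_{t_i}^{t_i'}\sigma_i^x\,ds\Big|\le\lambda .$$

Given $\mu$, set $v_i(x,s)=\mu_x(\{t_i>s\})$ and $p(x,t)=-\sum_i\int_{-\infty}^{t_i}\sigma_i^x(x,s)\,ds$. Then $p\in\mathcal K_1^\lambda$, and integration by parts shows

$$\sum_i\int\sigma_i\cdot Dv_i=\Big\langle\operatorname{div}_xp-\sum_i\sigma_i^t(x,t_i),\ \mu\Big\rangle\le\mathcal F_1^\lambda(\mu).$$

### 3.2. A Finite Extremal Problem

In our example each channel oscillates at its own scale. A calibration will have to respond to the sign of the finest active channel, whatever the coarser channels do. We first isolate this requirement.

Let $Z=\{-1,0,1\}^k$, and let $Z^+$ consist of the points whose last nonzero entry is $+1$. For $z\in Z^+$, let $i(z)$ be the position of that entry, and let $z^-$ be obtained by changing it to $-1$. Define

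$$\Lambda_{k,r}:=\min\big\{\operatorname{osc}\psi\ :\ \psi:Z\to\mathbb R\text{ has order }r,\ \ \psi(z)-\psi(z^-)\ge1\ \ \forall z\in Z^+\big\}.$$

The choice $\psi=\frac12\sum_iz_i$ shows that $1\le\Lambda_{k,r}\le k$.

**Proposition 1.** *We have*

$$\Lambda_{k,1}=k,\qquad\Lambda_{k,r}\ge\frac k{2r^2},\qquad\Lambda_{k,r}\ge1+\frac1{2^r-1}\ \text{ if }r<k .$$

*Moreover, there is a probability vector $\omega$ on $Z^+$ such that every $\psi$ of order $r$ satisfies*

$$\sum_{z\in Z^+}\omega(z)\big(\psi(z)-\psi(z^-)\big)\le\frac{\operatorname{osc}\psi}{\Lambda_{k,r}}.\tag{4}$$

*Proof.* Let $\psi$ be feasible with values in $[0,\Lambda]$. Then $\sum_i(\psi(e_i)-\psi(-e_i))\ge k$. For $r=1$ this sum equals $\psi(1,\dots,1)-\psi(-1,\dots,-1)$, so $\Lambda\ge k$.

For general $r$, let $X\in\{0,1\}^k$ have independent entries of mean $\tau$. The functions $Q_\pm(\tau)=\mathbb E\,\psi(\pm X)$ are polynomials of degree at most $r$ that map $[0,1]$ into $[0,\Lambda]$. The sum above equals $Q_+'(0)-Q_-'(0)$. Markov's inequality gives $k\le2r^2\Lambda$.

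If $r<k$, set all but the first $r+1$ coordinates to zero. The signed measure

$$(\delta_1-\delta_{-1})\otimes\big(\delta_0-\tfrac12(\delta_1+\delta_{-1})\big)^{\otimes r}$$

annihilates $\psi$. Expanding it writes $\psi(e_1)-\psi(-e_1)$ as a sum of $2^r-1$ differences, one for each nonempty subset of $\{2,\dots,r+1\}$. Each difference compares two averages of midpoints $\frac12(\psi(z)+\psi(z^-))$. These midpoints lie in $[\frac12,\Lambda-\frac12]$, so $1\le(2^r-1)(\Lambda-1)$.

Finally, $1/\Lambda_{k,r}$ is the maximum of $\min_{z\in Z^+}(\psi(z)-\psi(z^-))$ over all $\psi:Z\to[0,1]$ of order $r$. The minimax theorem gives (4). $\square$

### 3.3. Contribution: A Multiscale Color Texture

We now build an image on which a true edge gains at most about one unit of data energy. A relaxed edge, shared between many scales, will gain about $\Lambda_{k,r}$ units.

**Theorem 1.** *Let $k\ge1$, $0<\alpha\le\infty$ and $0<\varepsilon<\frac12$. There is a piecewise constant image $f$, depending only on $x_1$, with the following properties.*

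*(a) For all $\lambda\ge1+\varepsilon$, the functional (1) has the same unique minimizer, and this minimizer has no jumps.*

*(b) In every orthonormal basis of $\mathbb R^k$ and for every $1\le r\le k$,*

$$R_r(\lambda)<M(1+\varepsilon)\qquad\text{for all }\lambda\le(1-2\varepsilon)\Lambda_{k,r}.$$

*In particular $R_r(\lambda)<M(\lambda)$ for $1+\varepsilon\le\lambda\le(1-2\varepsilon)\Lambda_{k,r}$, and $\gamma_{k,r}^\alpha\ge\Lambda_{k,r}$.*

*Proof.* Fix an $\varepsilon$-net $\theta_1,\dots,\theta_n$ of the unit sphere of $\mathbb R^k$ and an integer $N>(2k^2+1)/\varepsilon$. Let $B$ be a large multiple of $8$, and put $\ell_j=B^{-j}$. Define $f(x)=g(x_1)$ by

$$g(y)=\mathbf 1_{[1/4,\,3/4)}(y)\sum_{j=1}^n\frac{(-1)^{\lfloor y/\ell_j\rfloor}}{\sqrt{\ell_j}}\,\theta_j .\tag{5}$$

Below, $o(1)$ refers to $B\to\infty$ and is uniform in the basis.

On an interval $I$, the integral of the $j$-th term has norm at most $\ell_j^{-1/2}\min(|I|,\ell_j)$. At most one ratio $\ell_j/|I|$ lies in $(B^{-1/2},B^{1/2})$. Therefore

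$$\Big|\int_Ig\Big|\le nB^{-1/2},\qquad\Big|\int_Ig\Big|\le(1+nB^{-1/4})\sqrt{|I|}.\tag{6}$$

*Step 1: the true minimizer.* Let $I\subset(0,1)$ and $u\in H^1(I;\mathbb R^k)$. Denote means over $I$ by bars. The primitive $H$ of $g-\bar g$ that vanishes at both ends of $I$ satisfies $|H|\le2nB^{-1/2}$. Moreover $\int_Iu\cdot g=|I|\,\bar u\cdot\bar g-\int_Iu'\cdot H$. Completing squares gives

$$\int_I\big(|g|^2-|u-g|^2-\alpha|u'|^2\big)\le\frac1{|I|}\Big|\int_Ig\Big|^2+\frac{4n^2}{\alpha B}.\tag{7}$$

For large $B$, the right side is at most $1+\varepsilon$ by (6). If $I$ has $0$ or $1$ as an endpoint, then either $\int_Ig=0$ or $|I|\ge\frac14$. In that case the right side is at most $\frac14$ for large $B$.

Let $\lambda\ge1+\varepsilon$. A function on $(0,1)$ with $m\ge1$ jumps thus has one-dimensional energy at least

$$\|g\|^2+\lambda m-(m-1)(1+\varepsilon)-\tfrac12>\|g\|^2 ,$$

which is worse than the zero function. Among functions without jumps the energy is strictly convex. It has a unique minimizer $u_0$, whose energy is at least $\|g\|^2-\frac14$.

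By slicing, (1) is at least the integral of the one-dimensional energies of the horizontal slices. Hence $u_0(x_1)$ is its unique minimizer. This proves (a), together with

$$M(1+\varepsilon)\ge\|f\|^2-1.\tag{8}$$

*Step 2: a relaxed competitor.* Fix $r$ and an orthonormal basis. Each basis vector is within $\varepsilon$ of a net point, and these net points are distinct. Renumbering the channels does not affect (3), so we may assume

$$|e_i-\theta_{j_i}|\le\varepsilon,\qquad j_1<\dots<j_k.$$

Put $h_i=\ell_{j_i}$. For a grid point $b\in\{0,\dots,N\}^k$ and $z\in Z$, define a position and a color:

$$y_b=\frac14+\sum_ib_ih_i,\qquad t_b(z)=\sum_i\frac{(-1)^{b_i}z_i}{\sqrt{h_i}}\,e_i .$$

For large $B$, all $y_b$ lie in $[\frac14,\frac34)$.

Draw $z$ from the distribution $\omega$ in (4), and let $i=i(z)$. Then draw uniformly one of the $(N+1)^{k-1}$ grid lines in direction $i$. For each $b$ on this line with $b_i<N$, set

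$$U=t_b(z)\quad\text{on }I_b=[y_b,\,y_b+h_i).$$

Set $U=0$ outside these $N$ consecutive intervals. Let $\mu_x$ be the law of $U(x_1)$.

*Step 3: the data term.* Since $z$ vanishes after position $i$,

$$\sqrt{h_i}\,t_b(z)=(-1)^{b_i}e_i+o(1).$$

The number $y_b/h_i$ equals $b_i$ plus an even integer plus a remainder in $[0,2N/B]$. The scales $j\ne j_i$ contribute $o(\sqrt{h_i})$ to $\int_{I_b}g$. Hence

$$h_i^{-1/2}\int_{I_b}g=(-1)^{b_i}\theta_{j_i}+o(1).$$

For large $B$ it follows that

$$\int_{I_b}\big(|g|^2-|U-g|^2\big)=2\,e_i\cdot\theta_{j_i}-1+o(1)\ge1-\varepsilon^2+o(1)\ge1-\varepsilon .$$

Summing over the $N$ intervals,

$$\langle|t-f|^2,\mu\rangle\le\|f\|^2-(1-\varepsilon)N.\tag{9}$$

*Step 4: the edge term.* Let $p=(p^1,p^2)\in\mathcal K_r^\lambda$. The term $\partial_2p^2$ integrates to zero because $U$ does not depend on $x_2$. For fixed $x_2$,

$$\int_0^1\partial_1p^1(x,U(x_1))\,dx_1=\sum_{b\text{ on the line}}\Big(p^1\big(y_b,x_2,U(y_b-)\big)-p^1\big(y_b,x_2,U(y_b+)\big)\Big).$$

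A given $b$ lies on the random line with probability $(N+1)^{1-k}$, independently of $z$.

Suppose that $b$ lies on the line and that all its coordinates are strictly between $0$ and $N$. Then $U(y_b+)=t_b(z)$ and $U(y_b-)=t_b(z^-)$. The summand is $\psi(z)-\psi(z^-)$, where

$$\psi=-p^1(y_b,x_2,t_b(\cdot))$$

has order $r$ and oscillation at most $\lambda$. By (4), its conditional expectation is at most $\lambda/\Lambda_{k,r}$.

There are $(N-1)^k$ interior grid points. There are at most $2k(N+1)^{k-1}$ other grid points, and for these the summand is at most $\lambda$. Thus

$$\langle\operatorname{div}_xp,\mu\rangle\le\lambda\big(N/\Lambda_{k,r}+2k\big).\tag{10}$$

Now let $\lambda\le(1-2\varepsilon)\Lambda_{k,r}\le k$. Dropping the nonpositive term in (3) and adding (9) and (10), we obtain

$$\mathcal F_r^\lambda(\mu)\le\|f\|^2-\varepsilon N+2k^2<\|f\|^2-1.$$

With (8) this proves (b). Hence $\gamma_{k,r}^\alpha\ge\frac{1-2\varepsilon}{1+\varepsilon}\Lambda_{k,r}$, and we let $\varepsilon\to0$. $\square$

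### 3.4. Consequences for Color Images

The large amplitudes in (5) are a normalization. Both $f$ and the competitor take values in the ball of radius $A=\sum_j\ell_j^{-1/2}$. Dividing colors by $A$ and weights $\lambda$ by $A^2$ places the example in the fixed channel range $[-1,1]$.

For RGB images, every order-one relaxation therefore loses a factor of at least $3$, and order two still loses at least $4/3$. The optimality certificate of [20] requires a relaxed minimizer that is a graph. On our image no such minimizer exists for $1+\varepsilon\le\lambda\le(1-2\varepsilon)k$, since a graph has relaxed energy at least $M(\lambda)$ by [20, Theorem 1].

## 4. Decomposing Colors by Magnitude

The example couples contrast $s$ with spatial scale $s^{-2}$. To defeat such examples, a calibration must estimate the magnitude of a color vector. The next proposition shows that order $\sqrt k$ is enough for this. Throughout, $s$ ranges over $2^{\mathbb Z}$.

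**Proposition 2.** *For $1\le r\le k$ there are smooth maps $W_s:\mathbb R^k\to\mathbb R^k$ of order $r$ such that, for all $t$,*

$$\sum_sW_s(t)=t,\qquad\sum_ss\,|W_s(t)|\le C|t|^2,\qquad\sum_s\frac{|W_s(t)|}s\le C\kappa,\tag{11}$$

$$\|DW_s(t)\|_{\rm op}\le C\min(1,|t|^2/s^2).\tag{12}$$

*Proof.* Let $m=\lceil r/2\rceil$. Split the coordinates into at most $4\kappa$ blocks of size at most $m^2$, and construct the maps block by block. The bounds in (11) add over blocks, and $DW_s$ is block diagonal. It therefore suffices to treat $k\le m^2$, with $\kappa$ replaced by $1$.

We use the Jackson kernel. Put

$$\phi(\theta)=\frac{\sin m\theta}{m\sin\theta}=\frac1m\sum_{j=0}^{m-1}\cos\big((m-1-2j)\theta\big).$$

The identity $q(m^2\sin^2\theta)=\phi(\theta)^4$ defines a polynomial $q$ of degree $2m-2$ with $q(0)=1$. On $[0,m^2]$ it satisfies

$$0\le q(y)\le\min(1,y^{-2}),\qquad|q'(y)|\le4,\qquad y\,|q'(y)|\le5.\tag{13}$$

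The last two bounds follow from Markov's inequality for $q$ and $yq$. Since $m\sin\theta\,|\phi|\le1$ and $|\phi'|\le m$, Fejér's integral also gives

$$\int_0^{m^2}\sqrt y\,|q'(y)|\,dy\le4m\int_0^{\pi/2}\phi^2\,d\theta=2\pi.\tag{14}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define

$$Y_s(t)=\sum_i\frac{t_i^2}{s^2+t_i^2},\qquad t^s=\big(t_i\,\chi(t_i/s)\big)_i,\qquad T_s(t)=q(Y_s(t))\,t^s ,$$

and set $W_s=T_s-T_{s/2}$. These maps have order $2m-1\le r$. The quantity $Y_s\in[0,m^2]$ is nonincreasing in $s$, and

$$|t^s|,\ |t^{s/2}|\le s\sqrt{2Y_s},\qquad|\nabla Y_s|\le2\sqrt{Y_s}/s .$$

By (13), $|T_s|\le\sqrt2\,s$ and $\|DT_s\|_{\rm op}\le C$ for all $s$. For $s\ge2|t|$ we have $t^s=t$ and $Y_s\le|t|^2/s^2$, so

$$|T_s(t)-t|\le4|t|^3/s^2,\qquad\|DT_s(t)-I\|_{\rm op}\le12|t|^2/s^2 .$$

This proves (12). Telescoping gives the first claim of (11). The second follows by summing geometric series over $s<4|t|$ and $s\ge4|t|$.

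For the third claim, write

$$W_s=\big(q(Y_s)-q(Y_{s/2})\big)\,t^{s/2}+q(Y_s)\,(t^s-t^{s/2}).$$

The norm of the first term, divided by $s$, is at most $\sqrt2\int_{Y_s}^{Y_{s/2}}\sqrt y\,|q'|\,dy$. By (14), these bounds sum to at most $2\sqrt2\,\pi$.

For the second term, number the coordinates so that $|t_1|\ge|t_2|\ge\cdots$. Coordinate $i$ of $t^s-t^{s/2}$ can be nonzero only if $s/4<|t_i|<s$, which holds for at most two values of $s$. For these values the coordinate has modulus at most $s$, and $Y_s\ge i/17$. The total contribution is thus at most $2\sum_{i\ge1}\min(1,(17/i)^2)\le C$. $\square$

## 5. Matching Upper Bounds

### 5.1. Image Partitioning

For $\alpha=\infty$ we round a relaxed image to a random piecewise constant one. On a fine pixel grid, the rounding preserves the mean color and does not increase the total variance. In the limit, the data term therefore suffers no loss.

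**Theorem 2.** *Let $\alpha=\infty$. For every bounded image on $\Omega$, every $\lambda>0$ and $1\le r\le k$,*

$$R_r(C\kappa\lambda)\ge M(\lambda).$$

*Consequently $\max\big(1,\frac k{2r^2}\big)\le\gamma^\infty_{k,r}\le C\big(1+\frac k{r^2}\big)$.*

*Proof.* Here $\mathcal F_r^\lambda(\mu)=\langle|t-f|^2,\mu\rangle+\lambda L$, where $L=\sup_{p\in\mathcal K_r^1}\langle\operatorname{div}_xp,\mu\rangle$. Fix $\mu$ with $L<\infty$.

*Step 1: pixels.* For probability measures on $\mathbb R^k$, let

$$d_r(\nu,\nu')=\sup\Big\{\int\psi\,d(\nu-\nu'):\ \psi\in C^\infty(\mathbb R^k;[0,1])\text{ of order }r\Big\}.$$

This is a translation invariant pseudometric bounded by $1$. It dominates the total variation distance between corresponding one-channel marginals.

Divide $\Omega$ into pixels of dyadic side $h$, and let $\mu_P$ be the average of $\mu_x$ over the pixel $P$. Summing over adjacent pairs, we claim that

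$$h\sum_{P\sim P'}d_r(\mu_P,\mu_{P'})\le2L.\tag{15}$$

For a horizontal pair $e=(P,P')$ with $P$ on the left, let $\tau_e$ be the tent function on $P\cup P'$ with $\partial_1\tau_e=(\mathbf 1_P-\mathbf 1_{P'})/h$. Then $\sum_e\tau_e\le1$. Take any functions $\psi_e$ as in the definition of $d_r$. The field $p=(\sum_e\tau_e\psi_e,\,0)$ has oscillation at most $1$, and

$$\langle\operatorname{div}_xp,\mu\rangle=h\sum_e\int\psi_e\,d(\mu_P-\mu_{P'}).$$

Approximate each $\tau_e$ from below by nonnegative test functions whose $x_1$-derivatives converge in $L^1$. This bounds the horizontal sum by $L$. The vertical sum is treated in the same way, which proves (15).

Let $\bar u_P$ and $\sigma_P^2$ be the mean and total variance of $\mu_P$, and put $V=h^2\sum_P\sigma_P^2$. We regard $\bar u$ as a function that is constant on pixels.

*Step 2: a coarse partition.* Apply the planar decomposition to the pixel graph, with lengths $d_r(\mu_P,\mu_{P'})$ and $\Delta=\frac12$. By (15), the interfaces between cells have total length at most $CL$. In each cell choose a pixel $P_0$ of least variance, and set $c=\bar u_{P_0}$ on the cell.

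For $P$ in this cell, the $i$-th marginals of $\mu_P$ and $\mu_{P_0}$ are at total variation distance at most $\frac12$. Both therefore dominate half of a common probability measure. If $a_i$ is its mean, then $(a_i-\bar u_{P,i})^2$ is at most twice the variance of channel $i$ under $\mu_P$, and likewise for $P_0$. Summing over $i$,

$$|\bar u_P-c_P|^2\le4(\sigma_P^2+\sigma_{P_0}^2)\le8\sigma_P^2 .$$

Let $\nu_P$ be the translate of $\mu_P$ by $-c_P$. We use translation invariance within cells and $d_r\le1$ between cells to obtain

$$h^2\sum_P\int|t|^2d\nu_P\le9V,\qquad h\sum_{P\sim P'}d_r(\nu_P,\nu_{P'})\le CL.\tag{16}$$

*Step 3: Haar coefficients of the remainder.* Let $w$ be a pixel function and $Q$ a dyadic square of side $\ell_Q>h$. Define $\Delta_Qw$ on each child of $Q$ as the mean of $w$ on that child minus its mean on $Q$, and as zero outside $Q$. These functions are mutually orthogonal and sum to $w-\int_\Omega w$. Put

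$$\|w\|_*=\sum_Q\sqrt{\ell_Q}\,\|\Delta_Qw\|,\qquad TV(w;Q)=h\sum_{P\sim P'\text{ in }Q}|w_P-w_{P'}|.$$

For every constant $a$ we have $\|\Delta_Qw\|\le\frac2{\ell_Q}\int_Q|w-a|$. If $a$ is the mean on $Q$, comparison along rows and columns gives $\int_Q|w-a|\le\ell_Q\,TV(w;Q)$. Using this choice or $a=0$ at each dyadic level $\ell$,

$$\|w\|_*\le2\sum_\ell\min\big(\ell^{-1/2}\|w\|_{L^1},\ \ell^{1/2}\,TV(w;\Omega)\big)\le14\sqrt{\|w\|_{L^1}TV(w;\Omega)}.\tag{17}$$

Now take $w=\bar u-c$. By Proposition 2, $w=\sum_sw_s$ with $w_s(P)=\int W_s\,d\nu_P$. From (11) and (16),

$$\sum_ss\,\|w_s\|_{L^1}\le CV.$$

For any unit vectors $\theta_s$, every finite sum $\sum_s\theta_s\cdot W_s/s$ has order $r$ and modulus at most $C\kappa$. Hence $\sum_s|w_s(P)-w_s(P')|/s\le C\kappa\,d_r(\nu_P,\nu_{P'})$, and (16) gives

$$\sum_sTV(w_s;\Omega)/s\le C\kappa L .$$

Applying (17) to each $w_s$ and then the Cauchy-Schwarz inequality, we find

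$$\|w\|_*^2\le C\kappa LV.\tag{18}$$

*Step 4: sampling.* We construct a random pixel function $U$ with

$$\mathbb EU=\bar u,\qquad\mathbb E\|U-\bar u\|^2\le V,\qquad\mathbb E\,\mathcal H^1(J_U)\le C\kappa L.\tag{19}$$

If $\|w\|_*=0$, then $w$ is constant and $U=\bar u$ works. Otherwise $V>0$ by (18). Select each $Q$ independently with probability

$$\pi_Q=\min\Big(1,\ \frac{\|w\|_*}V\,\frac{\|\Delta_Qw\|}{\sqrt{\ell_Q}}\Big),$$

and set

$$U=c+\int_\Omega w+\sum_{Q\text{ selected}}\frac{\Delta_Qw}{\pi_Q}.$$

Then $\mathbb EU=\bar u$, and orthogonality gives

$$\mathbb E\|U-\bar u\|^2\le\sum_{0<\pi_Q<1}\frac{\|\Delta_Qw\|^2}{\pi_Q}\le V.$$

A selected square adds jumps of length at most $6\ell_Q$. Thus $\mathbb E\,\mathcal H^1(J_U)\le CL+6\|w\|_*^2/V$, and (18) completes the proof of (19).

Since $\|\bar u\|^2+V=\langle|t|^2,\mu\rangle$, we conclude that

$$M(\lambda)\le\mathbb E\,MS^{\infty,\lambda}(U)\le\langle|t|^2,\mu\rangle-2\int_\Omega\bar u\cdot f+\|f\|^2+C\kappa\lambda L .$$

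As $h\to0$, $\bar u$ converges in $L^2$ to the mean of $\mu_x$, so the right side tends to $\mathcal F_r^{C\kappa\lambda}(\mu)$. This proves the first claim. The lower bound on $\gamma_{k,r}^\infty$ follows from Theorem 1 and Proposition 1. $\square$

### 5.2. Piecewise Smooth Approximation

For finite $\alpha$, Proposition 2 yields an explicit calibration of every minimizer without edges. No example of the type in Theorem 1 can therefore lose more than $C\kappa$.

**Theorem 3.** *Let $\alpha<\infty$, $1\le r\le k$, and let $f$ be a bounded image on $\Omega$. Suppose that $MS^{\alpha,\lambda}$ has a minimizer $u_0\in H^1(\Omega;\mathbb R^k)$. Then*

$$R_r(\lambda')=M(\lambda')=M(\lambda)\qquad\text{for all }\lambda'\ge C\kappa\lambda .$$

*Proof.* Extend $f$ and $u_0$ to the plane by even reflections. Put $g=f-u_0$ and $\xi=\alpha\nabla u_0$. The function $g$ is bounded, and the Euler-Lagrange equation reads $\operatorname{div}\xi=-g$. Hence $u_0\in C^1\cap H^2_{\rm loc}$, and $\xi\nu=0$ on $\partial\Omega$.

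*Step 1: consequences of minimality.* Compare $u_0$ with $u_0+\varphi\mathbf 1_E$, where $E\subset\Omega$ is convex and $\varphi$ is affine. This gives

$$2\int_E(g\cdot\varphi-\xi:\nabla\varphi)\le\int_E\big(|\varphi|^2+\alpha|\nabla\varphi|^2\big)+\lambda\,\mathcal H^1(\partial E\cap\Omega).\tag{20}$$

Optimizing over constant $\varphi$ yields $|\int_Eg|^2\le\lambda|E|\,\mathcal H^1(\partial E\cap\Omega)$.

Cut an arbitrary disc of radius $\rho$ along the integer grid, reflect its pieces into $\Omega$, and apply the Cauchy-Schwarz inequality. The mean of $g$ on the disc then has norm at most $\sqrt{2\lambda/\rho}$. The heat kernel $G_\ell$ at time $\ell^2$ is a superposition of indicator functions of discs, so

$$|G_\ell*g|\le C\sqrt{\lambda/\ell}.\tag{21}$$

Since $\Delta\xi=-\nabla g$,

$$\partial_\ell(G_\ell*\xi)=-2\ell\,\nabla G_{\ell/\sqrt2}*(G_{\ell/\sqrt2}*g).$$

By (21), this is bounded by $C\sqrt\lambda\,\ell^{-1/2}$, and its gradient by $C\sqrt\lambda\,\ell^{-3/2}$. Integrating the first bound over $(0,\ell)$ and the second over $(\ell,\infty)$ gives

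$$|\xi-G_\ell*\xi|\le C\sqrt{\lambda\ell},\qquad|\nabla G_\ell*\xi|\le C\sqrt{\lambda/\ell}.\tag{22}$$

In particular $|\xi(x)-\xi(y)|\le C\sqrt{\lambda|x-y|}$.

Next we claim that

$$|\xi|\le C\sqrt\lambda\,\alpha^{1/4}.\tag{23}$$

For $\alpha\ge1$ this follows from the Hölder bound, because $\xi$ has mean zero over a period.

For $\alpha<1$, fix $x_0\in\Omega$ with $\xi(x_0)\ne0$ and a square $E\subset\Omega$ of side $\ell=\sqrt\alpha$ containing it. In (20) take $\varphi(x)=A(x-x_0)$, where $A$ is the negative multiple of $\xi(x_0)$ with $|A|=\sqrt{\lambda/\ell^3}$. The right side is at most $7\lambda\ell$. By the divergence theorem and the Hölder bound, the left side is

$$-2\int_{\partial E}\varphi\cdot\xi\nu\,d\mathcal H^1\ge2\sqrt{\lambda\ell}\,|\xi(x_0)|-C\lambda\ell .$$

This proves (23).

*Step 2: the calibration.* Let $K$ be a large absolute constant, and put $\ell_s=K^2\lambda/s^2$. Set $\xi_s=G_{\ell_s}*\xi$ if $\ell_s\le\sqrt\alpha$, and $\xi_s=0$ otherwise. By (21)–(23), with $C$ independent of $K$,

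$$|\xi-\xi_s|\le\frac{CK\lambda}s,\qquad|\operatorname{div}\xi_s|\le\frac{Cs}K,\qquad|\xi_s|\le\frac{C\sqrt\alpha\,s}K.\tag{24}$$

Define $S(x,w)=\sum_s\xi_s(x)^TW_s(w)$. The fields $\xi_s$ vanish for small $s$, and they and their divergences are uniformly bounded. By (11) and (12), the series for $S$, $\operatorname{div}_xS$ and $\nabla_wS$ therefore converge locally uniformly. Proposition 2 and (24) give

$$|\operatorname{div}_xS|\le\frac CK|w|^2,\qquad|\nabla_wS|\le\frac{C\sqrt\alpha}K|w|.$$

Fix $K$ so large that $|w|^2+2\operatorname{div}_xS-|\nabla_wS|^2/\alpha\ge0$.

With $w=t-u_0(x)$, set

$$p(x,t)=2S(x,w)-2\xi^Tw=-2\sum_s(\xi-\xi_s)^TW_s(w).$$

This field has order $r$, and $|p|\le C\kappa\lambda$ by (11) and (24). Its derivatives are

$$\nabla_tp=2\nabla_wS-2\xi,\qquad\operatorname{div}_xp=2\operatorname{div}_xS+2g\cdot w-\tfrac1\alpha\nabla_tp:\xi ,$$

where $\operatorname{div}_xS$ is taken at fixed $w$. Since $t-f=w-g$,

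$$\begin{aligned}|t-f|^2+\operatorname{div}_xp-\tfrac1{4\alpha}|\nabla_tp|^2&=|g|^2+\tfrac1\alpha|\xi|^2+|w|^2+2\operatorname{div}_xS-\tfrac1\alpha|\nabla_wS|^2\\&\ge|g|^2+\alpha|\nabla u_0|^2 .\end{aligned}\tag{25}$$

Against any relaxed image $\mu$, the right side integrates to $M(\lambda)$.

*Step 3: admissibility.* The field $p$ is continuous, and by symmetry its normal component vanishes on $\partial\Omega$. Multiply it by $\zeta(x_1)\zeta(x_2)$, where $\zeta\in C_c^\infty((0,1);[0,1])$ equals $1$ on $[\eta,1-\eta]$ and $|\zeta'|\le2/\eta$. The derivatives of the cutoff multiply only normal components of $p$. These tend to zero at the boundary, uniformly for bounded $t$. The integral of the left side of (25) is therefore recovered as $\eta\to0$.

For fixed $\eta$, mollify in $(x,t)$. The $t$-gradient of the field is continuous. Its divergence is a continuous function plus an affine function of $t$ with bounded coefficients. The integrals against $\mu$ thus converge again.

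Both operations preserve the order and the bound $|p|\le C\kappa\lambda$. After enlarging $C$, we obtain $R_r(\lambda')\ge M(\lambda)$ for $\lambda'\ge C\kappa\lambda$. Conversely $R_r(\lambda')\le M(\lambda')\le M(\lambda)$, because $u_0$ has no jumps. $\square$

## 6. Conclusion

In the worst case, a calibration relaxation that lifts each channel separately undercharges edges by a factor of at least $k$. This holds with the standard quadratic data term, for any coupling of the order-one constraints and in any orthonormal color basis. Coupling $r$ channels improves the factor at most quadratically in $r$. On the square this rate is attained for all partitioning problems, and for piecewise smooth problems with a minimizer without edges.

These results have three limits. We have not proved the upper bound for finite $\alpha$ when all minimizers have edges. Our examples contain scales that are at least exponentially fine in $k$, so they do not conflict with the good results on natural images reported in [20]. Finally, the order $r$ controls the number of lifted variables, and we make no claim that the constraints in $\mathcal K_r^\lambda$ can be enforced efficiently.
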